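\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\nn}{\mathsf n}
\DeclareMathOperator{\dist}{dist}

\title{Optimal control of the coefficient for $p$-Laplace equations with $p\ne2$: Laminates do not suffice at small contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\quad
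For the linear conductivity equation, every mixture of two isotropic materials can be replaced by a laminate. This fact underlies the relaxation of control problems in the coefficient. We prove that it fails for the $p$-Laplacian for every $p\in(1,\infty)\setminus\{2\}$ and in every dimension $N\ge2$. For any volume fraction and every sufficiently small contrast, we construct a periodic two-phase composite whose effective energy is not a limit of laminates, even if these may use all intermediate materials. The same holds when finitely many other cell geometries are allowed, for contrasts below a threshold that depends on them. The largest distance from a composite to the laminates is exactly of third order in the contrast. For $p>2$ and the same contrasts we obtain a tracking problem with finitely many forces that has no laminated optimal design. Its fractional versions have optimal states which converge, as $s\uparrow1$, to states that no laminated design produces.

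\medskip
\noindent\textbf{AMS subject classification}\quad 49J20, 49J45, 35B27, 35J92, 35R11.

\section{Introduction}

Let $\Omega\subset\RR^N$, $N\ge2$, be a bounded Lipschitz domain, $1<p<\infty$ and $0<\alpha<\beta$. Given forces $f_1,\dots,f_L$ and targets $z_1,\dots,z_L$, consider the \textbf{optimal control problem (OCP)}
\begin{equation}\label{cost}
\text{Minimize}\quad \mathbb I:=\frac12\sum_{i=1}^L\int_\Omega|u_i-z_i|^2\,dx
\end{equation}
under the \textbf{state equations}
\begin{equation}\label{state}
-\operatorname{div}\big(a|\nabla u_i|^{p-2}\nabla u_i\big)+u_i=f_i\ \text{ in }\Omega,\qquad u_i=0\ \text{ on }\partial\Omega,
\end{equation}
and the \textbf{control constraints}
\begin{equation}\label{box}
\alpha\le a(x)\le\beta\quad\text{a.e. in }\Omega.
\end{equation}
Casas, Kogut and Leugering \cite{CKL} studied a problem of this type for $p\ge2$. Antil and Warma \cite{AW} introduced its counterpart for the fractional and regional fractional $p$-Laplacians, as a way to search for the coefficient of a nonlinear operator. Both works obtain compactness by adding the total variation of the control to the cost. Without that term, minimizing sequences for the local problem may oscillate \cite{Mur}. Their limits are composite materials, which can be approximated at almost every point by periodic ones \cite{BB}. The question behind the \textbf{OCP} is therefore which composites one has to search over.

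For $p=2$ the answer is classical. By the theorem of Murat and Tartar \cite{Tar1} and of Lurie and Cherkaev \cite{LC}, every composite of two isotropic phases has the effective tensor of a \textbf{laminate}, that is, of a material made by repeated layering. Consequently the \textbf{OCP} has a laminated optimal design for any number of forces. This is the basis of the homogenization method \cite{All}.

For $p\ne2$ the known results point the same way. Laminates give the relaxation of the energy problem with one force \cite{CCV}, and they are a standard model of nonlinear two-phase media \cite{Idi}. They also reproduce every two-phase composite to second order in the contrast, by the expansions in \cite{SPC,Tar2}. On the other hand, \v Sver\'ak \cite{Sve} showed that three resonant plane waves can produce gradient distributions that laminates cannot. Milton \cite[Chapter 31]{Mil1} used this to find a seven-phase elastic composite that no laminate mimics, and Grabovsky \cite{Gra} found an example for a planar system with coupled fields. These examples concern systems with specially chosen anisotropic phases. For linear laws, Milton \cite{Mil2} singles out the case of two phases in the plane as an open problem.

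We show that the Murat--Tartar and Lurie--Cherkaev theorem fails for \emph{every} $p\ne2$ and $N\ge2$, at all sufficiently small contrasts. To our knowledge this is the first example in which laminates fall short for a scalar equation with two isotropic phases. Moreover, no finite list of further periodic geometries restores the theorem for all contrasts.

The three-wave pattern in our example is \v Sver\'ak's, and we use Tartar's $H$-measures \cite{Tar2} to record directions of oscillation. The new step is to detect the resonance from the effective energy alone. When $p\ne2$, the linearized operator is anisotropic and turns with the applied field. The second-order term of the energy can then force all oscillations close to three directions at $60^\circ$ from each other. An exact computation of the third-order term gives an inequality which all laminates satisfy and the three-wave pattern violates.

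Section~\ref{s:prelim} defines the classes of composites, and Section~\ref{s:main} states the main results. They are proved in Sections~\ref{s:gap}, \ref{s:sharp} and \ref{s:ocp}. Section~\ref{s:frac} treats the fractional problem.

\section{Notation and Preliminaries}\label{s:prelim}

\subsection{Composites and laminates}

Set $W(\xi):=|\xi|^p/p$, $S:=S^{N-1}$ and $\TT:=\RR^N/\ZZ^N$. A \textbf{law} is an even, convex, $p$-homogeneous function $F$ on $\RR^N$ with $\alpha W\le F\le\beta W$. Laws are uniformly Lipschitz on bounded sets. We measure their distance by $\|F-G\|:=\max_S|F-G|$.

A \textbf{cell} consists of an invertible matrix $A$ and a finite measurable partition $(E_i)$ of $\TT$. It describes the periodic pattern $\{x:A^Tx\in E_i\}$. Filling $E_i$ with a law $F_i$ gives the homogenized law (see \cite{BD})
\begin{equation}\label{cell}
F(\xi)=\min_{\phi\in W^{1,p}(\TT)}\sum_i\int_{E_i}F_i(\xi+A\nabla\phi)\,dy .
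\end{equation}
The cell is \textbf{layered} if the partition depends only on $y_1$. Its \textbf{rotated copies} are obtained by replacing $A$ with $RA$, where $R$ is orthogonal.

\begin{definition}
For $0<\theta<1$, let $\mathcal G_\theta$ be the set of laws \eqref{cell} with two pieces, $F_1=\alpha W$, $F_2=\beta W$ and $|E_2|=\theta$.

Let $\mathfrak P$ be a finite, possibly empty, family of cells. Start from the laws $aW$ with $a\in[\alpha,\beta]$, and apply \eqref{cell} finitely many times, using layered cells and rotated copies of cells in $\mathfrak P$. We call the results $\mathfrak P$-composites and denote their closure by $\mathcal L(\mathfrak P)$. Thus $\mathcal L:=\mathcal L(\emptyset)$ is the closure of the laminates of all ranks, directions and proportions.
\end{definition}

By induction on the number of steps, each $\mathfrak P$-composite has the form
\begin{equation}\label{multi}
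F(\xi)=\inf_e\EE\big[aW(\xi+e)\big],\qquad e=\sum_{j=1}^JA_j\nabla_{y^j}\phi_j(y^1,\dots,y^j).
\end{equation}
Here $\EE$ is the integral over $(y^1,\dots,y^J)\in\TT^J$, and $a:\TT^J\to[\alpha,\beta]$. The invertible matrix $A_j$ is a finitely valued function of $y^1,\dots,y^{j-1}$, and $\phi_j\in L^p(\TT^{j-1};W^{1,p}(\TT))$. We call these fields $e$ \emph{admissible}. The laws in $\mathcal G_\theta$ also have the form \eqref{multi}, with $J=1$.

\subsection{Directions of oscillation}

For a composite \eqref{multi}, let $\EE_j$ denote integration over $y^{j+1},\dots,y^J$, and put
\[
\bar a:=\EE a,\qquad b:=a/\bar a-1,\qquad d_j:=\EE_jb-\EE_{j-1}b .
\]
Then $b=\sum_jd_j$. For a $\mathfrak P$-composite, $d_j$ is constant, as a function of $y^j$, on each piece of the cell used at that step. Let $\hat d_j(\omega)$ be its Fourier coefficients in $y^j$. For a bounded even function $\psi$ on $S$, define
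\[
\psi(\nn)b:=\sum_j\sum_{\omega\ne0}\psi\Big(\frac{A_j\omega}{|A_j\omega|}\Big)\hat d_j(\omega)e^{2\pi\ii\omega\cdot y^j},
\qquad
\nu:=\sum_j\EE\sum_{\omega\ne0}|\hat d_j(\omega)|^2\,\delta_{A_j\omega/|A_j\omega|}.
\]
The measure $\nu$ is the $H$-measure of the composite. By Parseval's identity,
\begin{equation}\label{pars}
\EE\big[\psi_1(\nn)b\;\psi_2(\nn)b\big]=\int_S\psi_1\psi_2\,d\nu,\qquad \nu(S)=\EE b^2 .
\end{equation}

\begin{lemma}\label{l:mult}
Let $2\le P<\infty$. Suppose that the even function $\psi$ is smooth, or is the indicator of a Boolean combination of half-spaces bounded by hyperplanes through $0$. Then $\|\psi(\nn)b\|_P\le C\|b\|_P$. The constant depends only on $N$, $P$, and the $C^N$ norm of $\psi$ or the number of half-spaces.
\end{lemma}

\begin{proof}
By the theorems of Mikhlin and M.~Riesz, the $0$-homogeneous extension of $\psi$ is a multiplier on $L^P(\RR^N)$. Composition with $A_j$ preserves its norm, and de Leeuw's theorem transfers the bound to functions of mean zero on $\TT$; see \cite{Graf}. For a half-space, one first shifts the boundary off the lattice and then lets the shift tend to zero. This proves the estimate for each $d_j$ separately.

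For martingale differences, the Burkholder--Rosenthal inequality \cite[Theorem 2.12]{HH} states that
\[
\EE\Big|\sum_jd_j\Big|^P\asymp\EE\Big(\sum_j\EE_{j-1}d_j^2\Big)^{P/2}+\sum_j\EE|d_j|^P,
\]
with constants depending only on $P$. The multiplier maps the $d_j$ to martingale differences, and increases each term on the right by at most a fixed factor.
\end{proof}

\section{The main results}\label{s:main}

\begin{assumption}
From now on $N\ge2$, $p\in(1,\infty)\setminus\{2\}$, $0<\theta<1$, and $\mathfrak P$ is a finite family of cells. The \textbf{contrast} $\delta:=\beta/\alpha-1$ lies in $(0,1]$.
\end{assumption}

\subsection{The effective laws}

\begin{theorem}\label{t:gap}
There are $c=c(N,p,\theta)>0$ and $\delta_0=\delta_0(N,p,\theta,\mathfrak P)>0$ with the following property. For every $\delta\le\delta_0$ there exist $F_*\in\mathcal G_\theta$ and a signed measure $\Lambda$ on $S$, of total variation at most one, such that
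\begin{equation}\label{sep}
\int_SF\,d\Lambda\ge\int_SF_*\,d\Lambda+c\,\alpha\delta^3\qquad\text{for all }F\in\mathcal L(\mathfrak P).
\end{equation}
In particular, $F_*$ has distance at least $c\,\alpha\delta^3$ from the convex hull of $\mathcal L(\mathfrak P)$.
\end{theorem}

The competitors in \eqref{sep} may have any volume fractions and may use all materials between $\alpha$ and $\beta$. The order of the gap is optimal.

\begin{theorem}\label{t:sharp}
There is $C=C(N,p)$ such that, for all $\delta\le\delta_0(N,p,\theta,\emptyset)$,
\[
c\,\alpha\delta^3\le\sup_{F\in\mathcal G_\theta}\dist(F,\mathcal L)\le C\alpha\delta^3 .
\]
\end{theorem}

\subsection{The optimal control problem}

Let $p>2$, which is the nonlinear range of \cite{AW,CKL}. A \textbf{design} is a function $F(x,\xi)$, measurable in $x\in\Omega$, such that $F(x,\cdot)$ is a law for a.e.\ $x$. Its state for a force $f\in L^2(\Omega)$ is the unique minimizer on $W_0^{1,p}(\Omega)$ of
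\begin{equation}\label{design}
u\mapsto\int_\Omega\Big(F(x,\nabla u)+\frac12u^2-fu\Big)dx .
\end{equation}
For $F=a(x)W$ this is the weak solution of \eqref{state}, so the cost \eqref{cost} extends to designs.

\begin{theorem}\label{t:ocp}
Let $p>2$, and let $\delta\le\delta_0$ and $F_*$ be as in Theorem~\ref{t:gap}. There are finitely many forces and targets in $L^2(\Omega)$ for which the following assertions hold.
\begin{enumerate}
\item[(a)] The infimum of the \textbf{OCP} \eqref{cost}--\eqref{box} is zero, and the constant design $F_*$ has cost zero.
\item[(b)] Every design with $F(x,\cdot)\in\mathcal L(\mathfrak P)$ for a.e.\ $x$ has positive cost.
\end{enumerate}
\end{theorem}

Enlarging the controls to laminated designs therefore does not produce a minimizer.

\begin{remark}
We do not estimate $\delta_0$ or the number of forces, and we make no claim about large contrast. The linear question in \cite{Mil2} is not settled here.
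\end{remark}

\section{Proof of Theorem \ref{t:gap}}\label{s:gap}

After division by $\alpha$ we may take $\alpha=1$ and $\beta=1+\delta$. Then $|b|\le\delta$, $|d_j|\le\delta$ and $\frac12\le1+b\le2$. We write $r:=p-1$. Unless stated otherwise, constants depend only on $N$ and $p$.

\subsection{A uniform expansion to third order}

For $\xi,n\in S$ put
\[
\Gamma_\xi(n):=\frac{(n\cdot\xi)\,n}{1+(p-2)(n\cdot\xi)^2},\qquad H_\xi(n):=\xi\cdot\Gamma_\xi(n).
\]
Write $e=e_\parallel\xi+e_\perp$ with $e_\perp\cdot\xi=0$, and define the cubic form
\begin{equation}\label{cubic}
\begin{split}
\mathcal C_\xi(b,e)&:=\tfrac12b\,W''(\xi)[e,e]+\tfrac16W'''(\xi)[e,e,e]\\
&=\tfrac12b\big(re_\parallel^2+|e_\perp|^2\big)+\tfrac{p-2}6\big(re_\parallel^3+3e_\parallel|e_\perp|^2\big).
\end{split}
\end{equation}

\begin{proposition}\label{p:exp}
Let $F$ have the form \eqref{multi}, let $\xi\in S$, and set $e:=-\Gamma_\xi(\nn)b$. Then
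\begin{equation}\label{exp}
\frac{F(\xi)}{\bar a}=\frac1p-\frac12\int_SH_\xi\,d\nu+\EE\,\mathcal C_\xi(b,e)+O(\delta^4),
\qquad \EE\,\mathcal C_\xi(b,e)=O(\delta^3).
\end{equation}
\end{proposition}

\begin{proof}
Let $P:=\max\{4,p,p'\}$, where $p'=p/(p-1)$. Lemma~\ref{l:mult} gives $\|e\|_P\le C\delta$. The field $e$ is admissible because $\Gamma_\xi(n)$ is parallel to $n$. Since $W''(\xi)=I+(p-2)\xi\otimes\xi$, we have $n\cdot(\xi-W''(\xi)\Gamma_\xi(n))=0$. Hence the flux
\[
\sigma:=(1+b)\xi+W''(\xi)e
\]
satisfies $\EE[\sigma\cdot e']=0$ for every admissible $e'$.

Put $\zeta:=\sigma/(1+b)$ and $W^*(\zeta):=|\zeta|^{p'}/p'$. Young's inequality gives $W(\xi+e')\ge\zeta\cdot(\xi+e')-W^*(\zeta)$. Multiplying by $1+b$ and integrating, we find
\[
0\le\EE\big[(1+b)W(\xi+e)\big]-\frac{F(\xi)}{\bar a}
\le\EE\Big[(1+b)\big(W(\xi+e)+W^*(\zeta)-\zeta\cdot(\xi+e)\big)\Big].
\]
Where $|e|$ is below a small fixed constant, the last integrand is at most
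\[
C|\zeta-W'(\xi+e)|^2\le C\big(|b||e|+|e|^2\big)^2,
\]
because $W$ and $W^*$ are smooth near $\xi$. Elsewhere it is at most $C|e|^P$. The right-hand side is thus $O(\delta^4)$.

With the same distinction of cases, Taylor's formula gives
\[
(1+b)W(\xi+e)=\tfrac{1+b}p+(1+b)\,\xi\cdot e+\tfrac12W''(\xi)[e,e]+\mathcal C_\xi(b,e)+O\big(b^4+|e|^4+|e|^P\big).
\]
Finally $\EE b=0$ and $\EE e=0$, and \eqref{pars} yields $\EE W''(\xi)[e,e]=-\EE[b\,\xi\cdot e]=\int H_\xi\,d\nu$.
\end{proof}

\subsection{The separating functional}

Let $\xi_\varphi:=(\cos\varphi,\sin\varphi,0,\dots,0)$. We work with three directions $n_i:=\xi_{\vartheta_i}$, where $\vartheta_1=0$, $\vartheta_2=\pi/3$, and $\vartheta_3$ is equal or close to $2\pi/3$. Put $\mathcal N:=\{\pm n_1,\pm n_2,\pm n_3\}$ and
\[
h(t):=\frac{\cos^2t}{1+(p-2)\cos^2t},\qquad g(t):=\frac{\sin t\cos t}{1+(p-2)\cos^2t}.
\]
A subscript $i$ on $h$, $g$ or their derivatives denotes evaluation at $t=\vartheta_i-\varphi$. Thus $h_i$ and $g_i$ are the components of $\Gamma_{\xi_\varphi}(n_i)$ along $\xi_\varphi$ and $\xi_{\varphi+\pi/2}$. By \eqref{cubic}, for $x\in\RR^3$,
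\begin{equation}\label{Pi}
\Pi_\varphi(x):=\mathcal C_{\xi_\varphi}\Big(\sum_ix_i,\,-\sum_ix_i\Gamma_{\xi_\varphi}(n_i)\Big)=\frac16\sum_{i,k,l}T_{ikl}(\varphi)\,x_ix_kx_l,
\end{equation}
with the symmetric coefficients
\begin{align*}
T_{ikl}={}&r(h_ih_k+h_kh_l+h_lh_i)+g_ig_k+g_kg_l+g_lg_i\\
&-(p-2)\big(rh_ih_kh_l+h_ig_kg_l+g_ih_kg_l+g_ig_kh_l\big).
\end{align*}

Let $\rho:=(1-\sqrt r)/(1+\sqrt r)$. The assumption $p\ne2$ gives $0<|\rho|<1$. We have
\begin{equation}\label{G}
G:=\sqrt r\,h+\ii g=\frac1{\sqrt r-\ii\tan t}=\frac{1+e^{2\ii t}}{(1+\sqrt r)(1-\rho e^{2\ii t})}
=\frac1{1+\sqrt r}-\frac2{p-2}\sum_{m\ge1}\rho^me^{2\ii mt}.
\end{equation}
For $m\ge1$ define a functional on functions of $\varphi$ by
\[
\ell_m(U):=-\frac{(p-2)\sqrt r}{\pi\rho^m}\int_0^\pi U(\varphi)\cos2m\varphi\,d\varphi .
\]
It acts on laws through $\varphi\mapsto F(\xi_\varphi)$. By \eqref{G},
\begin{equation}\label{ellm}
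\ell_m(1)=0,\qquad\ell_m\big(h(\vartheta-\cdot)\big)=\cos2m\vartheta,\qquad\ell_m\big(g(\vartheta-\cdot)\big)=\sqrt r\sin2m\vartheta .
\end{equation}

\begin{lemma}\label{l:alg}
Let $\vartheta_3=2\pi/3$. There are constants $c_1,c_2,c_3$, depending only on $p$, such that for every positive multiple $m$ of $3$ and all $i\ne k$,
\[
(p-2)\ell_m(T_{iii})=m^2-\mu_1m+c_1,\qquad(p-2)\ell_m(T_{ikk})=-\mu_2m+c_2,
\]
and $(p-2)\ell_m(T_{123})=c_3$. Here
\[
\mu_1:=\frac{3p}{2\sqrt r}>\mu_2:=\frac{8p\sqrt r}{3p^2+4r}>0 .
\]
\end{lemma}

\begin{proof}
The inequality $\mu_1>\mu_2$ is equivalent to $9p^2>4r$. By \eqref{ellm},
\[
\ell_m(h_i)=1,\qquad\ell_m(g_i)=\ell_m(h_i')=0,\qquad\ell_m(g_i')=2m\sqrt r,\qquad\ell_m(h_i'')=-4m^2 .
\]
We write $\equiv$ for equality modulo the span of $1$ and the functions $h_i,g_i,h_i'$, $i=1,2,3$. On this span $\ell_m$ does not depend on $m$. It suffices to prove that
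\begin{equation}\label{cong}
(p-2)T_{iii}\equiv-\frac14h_i''-\frac{3p}{4r}g_i',\qquad
(p-2)T_{ikk}\equiv-\frac{4p}{3p^2+4r}g_k',\qquad T_{123}\equiv0 .
\end{equation}
The resulting constants do not depend on $i$ and $k$, because $\ell_m$ is invariant under $\varphi\mapsto\varphi+\pi/3$ and $\varphi\mapsto-\varphi$.

From $h=1/(r+\tan^2t)$ and $g=h\tan t$ we obtain
\begin{gather*}
g^2=h-rh^2,\qquad h'=-2g\big(1-(p-2)h\big),\qquad g'=-1+(3r-1)h-2r(p-2)h^2,\\
h''=2-4(3r-2)h+6(p-2)(3r-1)h^2-8r(p-2)^2h^3 .
\end{gather*}
The first two identities give
\[
T_{iii}=3h_i-3(p-2)h_i^2+2r(p-2)h_i^3,\qquad T_{ikk}=h_k+p\,h_ih_k-g_ih_k' .
\]
Hence $(p-2)T_{iii}+\frac14h_i''\equiv\frac32p(p-2)h_i^2\equiv-\frac{3p}{4r}g_i'$, which is the first relation in \eqref{cong}.

For the other two we use partial fractions in the variable $e^{2\ii\varphi}$. By \eqref{G}, the six functions $G_i^\pm:=\sqrt r\,h_i\pm\ii g_i$ are M\"obius functions of this variable, with six distinct poles in $\mathbb C\setminus\{0\}$. A rational function that has at most simple poles there, and no other pole on the Riemann sphere, is a linear combination of $1$ and the $G_i^\pm$. Thus $T_{123}\equiv0$ and $h_ih_k\equiv0$.

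At the pole of $G_k^+$ we have $\tan(\vartheta_k-\varphi)=-\ii\sqrt r$. Put $w:=\tan(\vartheta_i-\vartheta_k)=\pm\sqrt3$. At that pole $\tan(\vartheta_i-\varphi)=(w-\ii\sqrt r)/(1+\ii\sqrt r\,w)$, so $g_i$ takes the value
\[
K=-\frac{pw+2\ii\sqrt r}{(p-2)w\,(pw-2\ii\sqrt r)},\qquad\text{with}\quad
\operatorname{Im}K=-\frac{4p\sqrt r}{(p-2)(3p^2+4r)} .
\]
At the pole of $G_k^-$ it takes the value $\bar K$. Subtracting the double poles gives
\[
g_ih_k'\equiv\frac{K(G_k^+)'+\bar K(G_k^-)'}{2\sqrt r}=(\operatorname{Re}K)\,h_k'-\frac{\operatorname{Im}K}{\sqrt r}\,g_k' .
\]
This proves the second relation in \eqref{cong}.
\end{proof}

\begin{proposition}\label{p:test}
There are constants $\gamma_0>0$, $\gamma_1\in\RR$, $\gamma_2\ne0$ and $c,C>0$ with the following property. For every $\eta>0$ and every $\vartheta_3$ sufficiently close to $2\pi/3$, there is a signed measure $\ell$ in the variable $\varphi$, with $\ell(1)=0$ and total variation at most $C$, such that:
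\begin{enumerate}
\item[(a)] the function $q(n):=\gamma_0-\ell\big(H_{\xi_\varphi}(n)\big)$ vanishes on $\mathcal N$, and $q(n)\ge c\dist(n,\mathcal N)^2$ on $S$;
\item[(b)] $\big|\ell(\Pi_\varphi(x))-\gamma_1(x_1+x_2+x_3)^3-\gamma_2x_1x_2x_3\big|\le\eta|x|^3$ for all $x\in\RR^3$.
\end{enumerate}
\end{proposition}

\begin{proof}
In the first two steps we take $\vartheta_3=2\pi/3$.

\textbf{Step 1: the cubic term.} For a large multiple $m$ of $3$ and $\varkappa>0$, let
\[
\ell:=\frac1m\Big(2\ell_m-\frac12\ell_{2m}\Big)+\frac\varkappa{m^2}\big(\ell_m+\ell_{m+3}\big).
\]
Let $M_j$ be the number obtained from this expression by replacing each $\ell_k$ with $k^j$. Then
\[
M_0=\frac3{2m}+\frac{2\varkappa}{m^2},\qquad M_1=1+\varkappa\frac{2m+3}{m^2},\qquad M_2=\varkappa\frac{m^2+(m+3)^2}{m^2}.
\]
By Lemma~\ref{l:alg}, $\ell(T_{iii})=\ell(T_{ikk})$ holds exactly when
\[
M_2-(\mu_1-\mu_2)M_1+(c_1-c_2)M_0=0 .
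\]
This equation is linear in $\varkappa$, and its solution tends to $(\mu_1-\mu_2)/2>0$ as $m\to\infty$. With this choice of $\varkappa$,
\[
(p-2)\,\ell(T_{123}-T_{ikk})=\mu_2M_1+(c_3-c_2)M_0\longrightarrow\mu_2>0 .
\]
Fix $m\ge2p$ so large that both $\varkappa$ and this quantity are positive. Set $\gamma_0:=M_0$, $\gamma_1:=\ell(T_{111})/6$ and $\gamma_2:=\ell(T_{123}-T_{111})$. By \eqref{Pi}, assertion (b) holds with $\eta=0$.

\textbf{Step 2: the quadratic term.} Write the first two coordinates of $n\in S$ as $\sqrt\varsigma\,(\cos\vartheta,\sin\vartheta)$, with $0\le\varsigma\le1$, and set
\[
v:=\sqrt{1+(p-2)\varsigma},\qquad D:=\frac{\sqrt r}v,\qquad\varrho:=\frac{1-v}{\rho(1+v)} .
\]
As a function of $\varsigma$, the number $\varrho$ increases from $0$ to $1$ with positive derivative. Formula \eqref{G}, with $v^2$ in place of $r$, gives
\[
q_k(n):=1-\ell_k\big(H_{\xi_\varphi}(n)\big)=1-D\varrho^k\cos2k\vartheta .
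\]
Moreover $q=m^{-1}(2q_m-\frac12q_{2m})+\varkappa m^{-2}(q_m+q_{m+3})$, which vanishes on $\mathcal N$.

We claim that $D\varrho^p\le1$. For $p<2$ this holds because $D\le1$. For $p>2$ it holds because $v^{-1}\big(\frac{v-1}{v+1}\big)^p$ increases on $[1,\sqrt r]$: its logarithmic derivative is $2p/(v^2-1)-1/v>0$.

For $0\le Y\le1$ and real $X$ we have
\[
2Y\cos X-\tfrac12Y^2\cos2X\le2Y-\tfrac12Y^2\le\tfrac32Y^{2/3}.
\]
The first inequality follows from monotonicity in $\cos X$, and the second from the arithmetic--geometric mean inequality. Taking $Y=\varrho^m$ we get $2q_m-\frac12q_{2m}\ge\frac32(1-D\varrho^{2m/3})\ge0$.

For $k\ge m$ we have $0\le D\varrho^k\le\varrho$, and therefore
\[
q_k\ge\max\big\{1-\varrho,\ \tfrac12(1-\cos2k\vartheta)\big\}.
\]
Now $1-\varrho\ge c(1-\varsigma)$ and $|1-e^{6\ii\vartheta}|\le|1-e^{2\ii m\vartheta}|+|1-e^{2\ii(m+3)\vartheta}|$. Thus $q_m+q_{m+3}\ge c\dist(n,\mathcal N)^2$, and (a) follows.

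\textbf{Step 3: moving $\vartheta_3$.} By \eqref{G}, every trigonometric polynomial in $2\vartheta$ with mean zero equals $\tilde\ell(h(\vartheta-\cdot))$ for some $\tilde\ell$ whose density is a polynomial of the same kind. We can prescribe its values and first derivatives at $\vartheta_1,\vartheta_2,\vartheta_3$, by Hermite interpolation with $e^{2\ii\vartheta},\dots,e^{12\ii\vartheta}$ followed by taking real parts. So we can add to $\ell$ a correction, tending to zero as $\vartheta_3\to2\pi/3$, after which $q$ and $\partial_\vartheta q$ vanish on the new set $\mathcal N$. The other first derivatives vanish there because $q$ is even in the last $N-2$ coordinates.

The corrected $q$ converges in $C^2(S)$ to the function of Step~2, whose zeros are nondegenerate minima. Hence (a) persists with a smaller fixed $c$. Assertion (b) follows by continuity.
\end{proof}

\subsection{The three-wave correlation}

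Given $\eta>0$, we choose $\vartheta_3$ in Proposition~\ref{p:test} with one more requirement: for no cell of $\mathfrak P$ is $\vartheta_3$ the angle between two nonzero vectors of its lattice $A\ZZ^N$. This excludes only countably many values.

Let $V_i$ be the set of $n\in S$ for which $i$ is the smallest index maximizing $|n\cdot n_i|$. For a composite \eqref{multi} define
\[
b_i:=\mathbf 1_{V_i}(\nn)b,\qquad\tau:=\EE[b_1b_2b_3],\qquad Q:=\int_Sq\,d\nu .
\]
Then $b=b_1+b_2+b_3$. By Lemma~\ref{l:mult}, $\|b_i\|_4\le C\delta$ with $C$ independent of $\vartheta_3$.

\begin{lemma}\label{l:nores}
There is a constant $C'$, depending also on $\eta$, $\vartheta_3$ and $\mathfrak P$, such that every $\mathfrak P$-composite satisfies $|\tau|\le\eta\delta^3+C'\delta Q$. For laminates, $\tau=0$.
\end{lemma}

\begin{proof}
Write $b_i=\sum_jd_j^{(i)}$, where $d_j^{(i)}$ is the part of $d_j$ with directions in $V_i$, and expand the product $b_1b_2b_3$. A term in which the largest scale $j$ occurs once has integral zero. So does a term in which it occurs exactly twice, since $d_j^{(i)}$ and $d_j^{(k)}$ are orthogonal in $y^j$ for $i\ne k$. Hence
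\begin{equation}\label{diag}
\tau=\sum_j\EE\big[d_j^{(1)}d_j^{(2)}d_j^{(3)}\big].
\end{equation}
In a layered cell all frequencies are parallel, so two of the three factors vanish.

Now fix a cell of $\mathfrak P$ with matrix $A$. Let $d$ have mean zero and be constant on its pieces. For an orthogonal $R$, define $d^{(i)}$ and $Q(d)$ as above, using the matrix $RA$. We claim that, uniformly in $d$ and $R$,
\begin{equation}\label{onecell}
\Big|\int_\TT d^{(1)}d^{(2)}d^{(3)}\Big|\le\|d\|_2\big(\eta\|d\|_2^2+C'Q(d)\big).
\end{equation}
These functions $d$ form a finite-dimensional space, so the left side is bounded when $\|d\|_2=1$. If the claim failed, there would be a convergent sequence of pairs $(d,R)$ with $\|d\|_2=1$, along which $Q(d)\to0$ while the left side exceeds $\eta$. Call its limit $(d_*,R_*)$.

Whenever $\hat d_*(\omega)\ne0$, the direction of $R_*A\omega$ is a zero of $q$ and so lies in $\mathcal N$. By the choice of $\vartheta_3$, there is $i\in\{1,3\}$ such that no nonzero vector of $R_*A\ZZ^N$ is parallel to $n_i$. The directions of $d_*$ therefore lie outside $\overline{V_i}$. Dominated convergence in Parseval's identity gives $\|d^{(i)}\|_2\to0$ along the sequence. The other two factors stay bounded in $L^4$, so the left side of \eqref{onecell} tends to zero. This contradiction proves the claim.

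Apply \eqref{onecell} to each $d_j$ as a function of $y^j$. Since $|d_j|\le\delta$, $\sum_j\EE d_j^2\le\delta^2$ and $\sum_j\EE Q(d_j)=Q$, the lemma follows from \eqref{diag}.
\end{proof}

\begin{lemma}\label{l:ex}
Let $|\varepsilon|=\frac14\min\{\theta,1-\theta\}$ and $a_*:=1+\theta\delta$. There is a sequence of composites in $\mathcal G_\theta$ along which $Q\to0$ and $\tau\to\frac14(\varepsilon\delta/a_*)^3$.
\end{lemma}

\begin{proof}
Choose $A$ whose first two columns and their sum are parallel to $n_1$, $n_2$ and $n_3$, respectively. Put
\[
\Theta(y_1,y_2):=\theta+\varepsilon\big(\cos2\pi y_1+\cos2\pi y_2+\cos2\pi(y_1+y_2)\big)\in(0,1).
\]
For an integer $M\ge2$ let $\chi_M$ be the indicator of
\[
\big\{y\in\TT:\ My_1-\lfloor My_1\rfloor<\Theta(\lfloor My_1\rfloor/M,\,y_2)\big\},
\]
and take $a=1+\delta\chi_M$. The mean of $\chi_M$ is $\theta$, so $b=(\delta/a_*)(\chi_M-\theta)$.

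The functions $v_M:=\chi_M-\Theta$ depend only on $y_1,y_2$ and converge weakly to zero in $L^2$. Translating $v_M$ by $t$ in $y_2$ changes it by at most $C|t|^{1/2}$ in $L^2$. Averaging over $0<t<1/k$ gives $\sum_{|\omega_2|>k}|\hat v_M(\omega)|^2\le C/k$. Thus the Fourier mass of $v_M$ escapes to infinity along the first axis. It follows that $\|\psi(\nn)v_M\|_2\to0$ for every bounded even $\psi$ that is continuous and zero at $n_1$.

Taking $\psi=\sqrt q$ and recalling that $q$ vanishes on $\mathcal N$, we get $Q\to0$. Taking $\psi=\mathbf 1_{V_2}$ and $\psi=\mathbf 1_{V_3}$, we see that $b_2$ and $b_3$ converge in $L^2$ to $\varepsilon\delta/a_*$ times the second and third cosine. By Lemma~\ref{l:mult} and interpolation they also converge in $L^4$. Finally $b_1$ converges weakly in $L^2$ to $\varepsilon\delta/a_*$ times the first cosine. The product of the three cosines has mean $\frac14$.
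\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:gap}}]
Let $\eta>0$, to be fixed at the end, and choose $\vartheta_3$ and $\ell$ as above.

\textbf{Step 1: the value of $\ell$ on a composite.} Let $F$ have the form \eqref{multi}. The function $\Gamma_\xi$ is even and Lipschitz on $S$. By \eqref{pars} and Proposition~\ref{p:test}(a),
\[
\Big\|\Gamma_\xi(\nn)b-\sum_i\Gamma_\xi(n_i)b_i\Big\|_2^2\le C\int_S\dist(n,\mathcal N)^2\,d\nu\le CQ .
\]
Together with the $L^4$ bounds, this shows that the cubic term of \eqref{exp} at $\xi_\varphi$ equals $\EE\,\Pi_\varphi(b_1,b_2,b_3)+O(\delta^2\sqrt Q)$. Applying $\ell$ to \eqref{exp} gives
\begin{equation}\label{ellF}
\frac{\ell(F)}{\bar a}=\frac Q2-\frac{\gamma_0}2\EE b^2+\gamma_1\EE b^3+\gamma_2\tau+O\big(\delta^2\sqrt Q+\eta\delta^3+\delta^4\big).
\end{equation}

\textbf{Step 2: use of the control bounds.} Put $b_-:=1/\bar a-1$, $b_+:=(1+\delta)/\bar a-1$ and
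\[
Z:=\EE\big[(b_+-b)(b-b_-)\big].
\]
The integrand is nonnegative, and it vanishes for composites in $\mathcal G_\theta$. From the identity $b^2=(b_++b_-)b-b_+b_--(b_+-b)(b-b_-)$ we get
\[
\EE b^2=-b_+b_--Z,\qquad\EE b^3=-b_+b_-(b_++b_-)+O(\delta Z).
\]
Let $\langle F\rangle$ be the mean of $F$ over $S$. Let $\bar H$ be the mean of $H_\xi(n)$ over $\xi\in S$, which does not depend on $n$. Define two functions of $\bar a\in[1,1+\delta]$ by
\[
\Psi(\bar a):=\bar a\,b_+b_-\Big(\frac{\gamma_0}2-\gamma_1(b_++b_-)\Big),\qquad
\Psi_0(\bar a):=\frac{\bar a}p+\frac{\bar H}2\,\bar a\,b_+b_- .
\]
By \eqref{exp}, $\langle F\rangle=\Psi_0(\bar a)+O(Z+\delta^3)$. Since $\bar a\,b_+b_-=(\bar a-1)(\bar a-1-\delta)/\bar a$, we have
\[
\Psi'=O(\delta),\qquad\Psi''=\gamma_0+O(\delta),\qquad\Psi_0'=\tfrac1p+O(\delta),\qquad\Psi_0''=O(1).
\]
For small $\delta$, set $\lambda:=\Psi'(a_*)/\Psi_0'(a_*)=O(\delta)$. Then $\Phi:=\Psi-\lambda\Psi_0$ is convex and attains its minimum at $a_*$. The functional $\Lambda(F):=\ell(F)-\lambda\langle F\rangle$ has total variation at most $C$. By \eqref{ellF},
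\begin{equation}\label{master}
\Lambda(F)=\Phi(\bar a)+\bar a\Big(\frac Q2+\frac{\gamma_0Z}2+\gamma_2\tau\Big)+O\big(\delta Z+\delta^2\sqrt Q+\eta\delta^3+\delta^4\big).
\end{equation}

\textbf{Step 3: separation.} Let $F$ be a $\mathfrak P$-composite, and insert Lemma~\ref{l:nores} in \eqref{master}. If $\delta$ is small in terms of $N$, $p$ and $C'$, then
\[
\Lambda(F)\ge\Phi(a_*)+\frac Q4-C\delta^2\sqrt Q-C\eta\delta^3-C\delta^4\ge\Phi(a_*)-C_1(\eta+\delta)\delta^3 .
\]
By continuity, this bound holds on all of $\mathcal L(\mathfrak P)$.

In Lemma~\ref{l:ex} choose the sign of $\varepsilon$ opposite to that of $\gamma_2$. Those composites have $Z=0$ and $\bar a=a_*\le2$. By \eqref{master}, a sufficiently late term $F_*$ of the sequence satisfies
\[
\Lambda(F_*)\le\Phi(a_*)-\tfrac1{16}|\gamma_2||\varepsilon|^3\delta^3+C_2(\eta+\delta)\delta^3 .
\]
The constants $C_1$ and $C_2$ depend only on $N$ and $p$. Choose first $\eta$ and then $\delta_0$ so small that $(C_1+C_2)(\eta+\delta_0)\le|\gamma_2||\varepsilon|^3/32$ and the preceding conditions on $\delta$ hold. Dividing $\Lambda$ by a constant gives \eqref{sep}.
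\end{proof}

\section{Proof of Theorem \ref{t:sharp}}\label{s:sharp}

The lower bound is Theorem~\ref{t:gap} with $\mathfrak P=\emptyset$. For the upper bound we use the classical realization of $H$-measures by sequential laminates; see \cite{All,Tar2}.

Again take $\alpha=1$, and let $F\in\mathcal G_\theta$. Its measure $\nu$ has mass $\theta(1-\theta)(\delta/a_*)^2$. Choose $\theta=\theta_0<\dots<\theta_J=1$ and $n^1,\dots,n^J\in S$ such that, for all $\xi\in S$,
\[
\Big|\int_SH_\xi\,d\nu-\frac{\delta^2}{a_*^2}\sum_j\theta(\theta_j-\theta_{j-1})H_\xi(n^j)\Big|\le\delta^3 .
\]
We build a two-phase laminate from the coarsest scale down. Before step $j$, the region that is still mixed contains the phase $\beta$ in proportion $\theta_{j-1}$. Cut it into layers with normal $n^j$. A fraction $\theta_{j-1}/\theta_j$ stays mixed, with proportion $\theta_j$, and the rest is the pure phase $\alpha$.

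If $\chi$ is the indicator of the phase $\beta$, then $\EE(\EE_j\chi)^2=\theta\theta_j$. Step $j$ therefore contributes the mass $\theta(\theta_j-\theta_{j-1})(\delta/a_*)^2$ at $\pm n^j$. By Proposition~\ref{p:exp}, the law of this laminate differs from $F$ by $O(\delta^3)$ on $S$. \qed

\section{Proof of Theorem \ref{t:ocp}}\label{s:ocp}

We first show that $F_*$ has enough states.

\begin{lemma}\label{l:dense}
Let $p>2$. The states of the constant design $F_*$ for forces in $L^2(\Omega)$ are dense in $W_0^{1,p}(\Omega)$.
\end{lemma}

\begin{proof}
The law $F_*$ is strictly convex, because $W$ is strictly convex and the minimum in \eqref{cell} is attained. Hence $(\int_\Omega F_*(\nabla u))^{1/p}$ is an equivalent, uniformly convex norm on $W^{1,p}_0(\Omega)$.

Given $w\in W_0^{1,p}(\Omega)$ and $t>0$, let $w_t$ minimize $t\int F_*(\nabla u)+\frac12\|u-w\|_2^2$. Then $w_t$ is the state for the force $w_t+(w-w_t)/t$. Comparison with $w$ gives $\int F_*(\nabla w_t)\le\int F_*(\nabla w)$, and $w_t\to w$ in $L^2$ as $t\to0$. Uniform convexity yields convergence in $W^{1,p}_0(\Omega)$.
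\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:ocp}}]
Laws are equicontinuous on $S$, so we can replace the measure in \eqref{sep} by a finite sum. There are $\xi_1,\dots,\xi_L\in S$, real numbers $\lambda_i$ and $\gamma>0$ such that
\[
\sum_i\lambda_i\big(F(\xi_i)-F_*(\xi_i)\big)\ge\gamma\qquad\text{for all }F\in\mathcal L(\mathfrak P).
\]
Fix $\psi\in C_c^\infty(\Omega)$ with $\int|\psi|^p=1$, and let $w_i(x):=t\,\psi(x)\dist(\xi_i\cdot x/t,\ZZ)$. Then $\nabla w_i=\pm\psi\xi_i+O(t)$ a.e. Since laws are even and homogeneous,
\[
\int_\Omega F(x,\nabla w_i)\,dx\to\int_\Omega|\psi|^pF(x,\xi_i)\,dx\qquad\text{as }t\to0,
\]
uniformly over all designs. Fix $t$ small. By Lemma~\ref{l:dense}, we can choose forces $f_i\in L^2(\Omega)$ whose states $z_i$ under $F_*$ are as close to $w_i$ in $W^{1,p}_0(\Omega)$ as we wish. Then every design with values in $\mathcal L(\mathfrak P)$ satisfies
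\begin{equation}\label{contra}
\sum_i\lambda_i\int_\Omega\big(F(x,\nabla z_i)-F_*(\nabla z_i)\big)\,dx\ge\frac\gamma2 .
\end{equation}
We take these $f_i$ and $z_i$ as the data.

(a) The design $F_*$ has cost zero by construction. Let $(A,a)$ be its periodic pattern. By periodic homogenization \cite{BD}, the states for the controls $a(kA^Tx)$ converge in $L^2(\Omega)$ to the $z_i$ as $k\to\infty$.

(b) Suppose that a design $F$ has cost zero, so that its states are the $z_i$. Varying \eqref{design} along multiples of $z_i$, for both $F$ and $F_*$, gives
\[
p\int_\Omega F(x,\nabla z_i)\,dx=\int_\Omega(f_i-z_i)z_i\,dx=p\int_\Omega F_*(\nabla z_i)\,dx .
\]
By \eqref{contra}, $F(x,\cdot)$ cannot belong to $\mathcal L(\mathfrak P)$ for a.e.\ $x$.
\end{proof}

\section{Optimal control of the fractional $p$-Laplacian as $s\uparrow1$}\label{s:frac}

We end with the consequence for the fractional problem. The coefficient in \cite{AW} depends on $x-y$. To compare with \eqref{state} we use instead the coefficient $\sqrt{a(x)a(y)}$, where $a:\RR^N\to[\alpha,\beta]$ is measurable. For $0<s<1$ and $u=0$ outside $\Omega$, put
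\[
\mathcal E_{s,a}(u):=\frac{1-s}{\int_S|n\cdot\xi_0|^p\,dn}\int_{\RR^N}\int_{\RR^N}\sqrt{a(x)a(y)}\,\frac{|u(x)-u(y)|^p}{|x-y|^{N+sp}}\,dx\,dy,
\]
where $\xi_0$ is any unit vector. The state for a force $f$ minimizes $\mathcal E_{s,a}(u)+\int_\Omega(\frac12u^2-fu)$. We keep the cost \eqref{cost}, with no total variation term.

\begin{theorem}\label{t:frac}
Take the assumptions and the data of Theorem~\ref{t:ocp}. For every $s\in(0,1)$ the fractional problem has an optimal control. As $s\uparrow1$, the optimal states converge in $L^2(\Omega)$ to $(z_1,\dots,z_L)$, which is not the family of states of any design with values in $\mathcal L(\mathfrak P)$.
\end{theorem}

\begin{proof}
Existence rests on the known weak continuity of nonlocal problems in the coefficient \cite{FRS}; we include the argument. Along a subsequence of a minimizing sequence, $\sqrt{a_k}$ converges weakly$^\star$ to $\sqrt a$ for some admissible $a$. The coefficients $\sqrt{a_k(x)a_k(y)}$ then converge weakly$^\star$ as well. Thus $\mathcal E_{s,a_k}(u)\to\mathcal E_{s,a}(u)$ for each fixed $u$.

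If $u_k\to u$ in $L^p(\Omega)$, then for each $t>0$ the integrals restricted to $|x-y|>t$ converge. Hence $\liminf\mathcal E_{s,a_k}(u_k)\ge\mathcal E_{s,a}(u)$. Since $W^{s,p}(\Omega)$ embeds compactly in $L^p(\Omega)$, the states converge, and $a$ is optimal.

For a Lipschitz $a$, the energies $\mathcal E_{s,a}$ $\Gamma$-converge in $L^p(\Omega)$, as $s\uparrow1$, to $\int_\Omega aW(\nabla u)$ on $W^{1,p}_0(\Omega)$. Moreover, sequences of bounded energy are relatively compact; see \cite{KSS,BBM}. So the fractional cost of such a control converges to its local cost.

The local cost is continuous under a.e.\ convergence of admissible controls. By mollification and Theorem~\ref{t:ocp}(a), its infimum over Lipschitz controls is zero. The optimal fractional cost therefore tends to zero, which means that the optimal states converge to the $z_i$. The last assertion is Theorem~\ref{t:ocp}(b).
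\end{proof}

\begin{thebibliography}{99}

\bibitem{All} G. Allaire, \emph{Shape Optimization by the Homogenization Method}, Springer, 2002.

\bibitem{AW} H. Antil and M. Warma, \emph{Optimal control of the coefficient for fractional and regional fractional $p$-Laplace equations: Approximation and convergence}, arXiv:1612.08201.

\bibitem{BB} J.-F. Babadjian and M. Barchiesi, \emph{A variational approach to the local character of $G$-closure: the convex case}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 26 (2009), pp.~351--373.

\bibitem{BBM} J. Bourgain, H. Brezis and P. Mironescu, \emph{Another look at Sobolev spaces}, in Optimal Control and Partial Differential Equations, IOS Press, 2001, pp.~439--455.

\bibitem{BD} A. Braides and A. Defranceschi, \emph{Homogenization of Multiple Integrals}, Oxford University Press, 1998.

\bibitem{CCV} J. Casado-D\'iaz, C. Conca and D. V\'asquez-Varas, \emph{The maximization of the $p$-Laplacian energy for a two-phase material}, arXiv:2101.03435.

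\bibitem{CKL} E. Casas, P. I. Kogut and G. Leugering, \emph{Approximation of optimal control problems in the coefficient for the $p$-Laplace equation. I. Convergence result}, SIAM J. Control Optim., 54 (2016), pp.~1406--1422.

\bibitem{FRS} J. Fern\'andez Bonder, A. Ritorto and A. M. Salort, \emph{$H$-convergence result for nonlocal elliptic-type problems via Tartar's method}, SIAM J. Math. Anal., 49 (2017), pp.~2387--2408.

\bibitem{Gra} Y. Grabovsky, \emph{From microstructure-independent formulas for composite materials to rank-one convex, non-quasiconvex functions}, Arch. Ration. Mech. Anal., 227 (2018), pp.~607--636.

\bibitem{Graf} L. Grafakos, \emph{Classical Fourier Analysis}, 3rd ed., Springer, 2014.

\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}, Academic Press, 1980.

\bibitem{Idi} M. I. Idiart, \emph{Modeling the macroscopic behavior of two-phase nonlinear composites by infinite-rank laminates}, J. Mech. Phys. Solids, 56 (2008), pp.~2599--2617.

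\bibitem{KSS} A. Kubin, G. Saracco and G. Stefani, \emph{On the $\Gamma$-limit of weighted fractional energies}, arXiv:2503.19875.

\bibitem{LC} K. A. Lurie and A. V. Cherkaev, \emph{Exact estimates of conductivity of composites formed by two isotropically conducting media taken in prescribed proportion}, Proc. Roy. Soc. Edinburgh Sect. A, 99 (1984), pp.~71--87.

\bibitem{Mil1} G. W. Milton, \emph{The Theory of Composites}, Cambridge University Press, 2002.

\bibitem{Mil2} G. W. Milton, \emph{Some open problems in the theory of composites}, Philos. Trans. Roy. Soc. A, 379 (2021), 20200115.

\bibitem{Mur} F. Murat, \emph{Contre-exemples pour divers probl\`emes o\`u le contr\^ole intervient dans les coefficients}, Ann. Mat. Pura Appl., 112 (1977), pp.~49--68.

\bibitem{SPC} P. Suquet and P. Ponte Casta\~neda, \emph{Small-contrast perturbation expansions for the effective properties of nonlinear composites}, C. R. Acad. Sci. Paris S\'er. II, 317 (1993), pp.~1515--1522.

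\bibitem{Sve} V. \v Sver\'ak, \emph{Rank-one convexity does not imply quasiconvexity}, Proc. Roy. Soc. Edinburgh Sect. A, 120 (1992), pp.~185--189.

\bibitem{Tar1} L. Tartar, \emph{Estimations fines des coefficients homog\'en\'eis\'es}, in Ennio De Giorgi Colloquium, Pitman Res. Notes Math. 125, 1985, pp.~168--187.

\bibitem{Tar2} L. Tartar, \emph{$H$-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations}, Proc. Roy. Soc. Edinburgh Sect. A, 115 (1990), pp.~193--230.

\end{thebibliography}

\end{document}
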